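# When the Out-of-Kilter Method Is a Path Algorithm, and When It Is PSPACE-Complete to Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

Zadeh showed that the Out-of-Kilter method augments along successive shortest paths when it starts from zero on a minimum cost flow problem with non-negative costs. This equivalence is extended here to arbitrary costs, bounds, starting circulations and node numbers, under one condition: every out-of-kilter arc must share a node with the arc being brought into kilter. The method then makes the same augmentations, and computes the same node numbers, as the successive shortest path algorithm on a fixed auxiliary network. If there are no ties between paths, its flow at any given stage of this work can be found in polynomial time.

The condition cannot be relaxed by even one arc unless P = PSPACE. With two disjoint out-of-kilter arcs, predicting the flow is PSPACE-complete, whichever arc is selected first and even when there are no ties.

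A single negative cost is enough. On acyclic minimum cost flow problems with one negative arc, started from zero with the return arc selected first, it is PSPACE-complete to decide whether the first feasible flow found by Out-of-Kilter is optimal. The hardness results use costs and capacities written in binary.

## Introduction

The Out-of-Kilter method of Fulkerson [6] and Minty [8] accepts any circulation and any node numbers. It selects an arc that violates the optimality conditions and works on it until it satisfies them. We call this work a *phase*.

Zadeh [11] calls a method a *Path* algorithm if it augments along a sequence of shortest paths. His Theorem 1 treats a minimum cost flow problem with zero lower bounds, non-negative costs, and zero starting flows and node numbers. Only the return arc (t, s) is then out of kilter. He proves that Out-of-Kilter is equivalent in this setting to "M-Path", the Path algorithm of Edmonds and Karp [4]. He also gives examples in which negative arcs cause wasted work.

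For a general start it is known that each separate augmentation follows a shortest path, once negative modified costs are replaced by zero [11], [2, Section 9.9]. These lengths are redefined as the node numbers change. The description therefore does not tell us whether a whole phase is a Path algorithm on one fixed network.

We show that it is, provided every out-of-kilter arc meets s or t (Theorem 1). There may be any number of such arcs, and they may be infeasible or have negative cost. The proof is an elementary extension of Zadeh's argument. It follows that the flow at a given stage of such a phase, if there are no ties, can be computed in polynomial time, although the phase may be exponentially long.

Most of the paper is devoted to the converse. If just one out-of-kilter arc avoids both s and t, the same prediction problem is PSPACE-complete (Theorem 2). Unless P = PSPACE, no polynomial-time transformation can then produce a minimum cost flow problem, or any linear program, from an arbitrary optimal solution of which Out-of-Kilter's flow can be recovered in polynomial time.

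The closest earlier hardness result that we know is due to Disser and Skutella [3]. They prove that it is NP-hard to decide whether the Path algorithm ever uses a given arc, and Zadeh's equivalence carries this over to Out-of-Kilter. For the Simplex method on general linear programs, PSPACE-completeness was proved by Adler, Papadimitriou and Rubinstein [1] for a specially designed pivot rule, and by Fearnley and Savani [5] for Dantzig's rule. It is also shown in [1] that the path problem for a parametric rule is in P, and our Corollary is in that spirit.

Our construction uses the counting networks of [3], which simplify those of Zadeh [10]. It also uses a counter that evaluates a quantified formula. This step is related to Lohrey's proof [7] that compressed subsequence checking is PSPACE-complete, in which a recursive sequence of maps evaluates a quantified subset sum instance. Both ingredients are proved below in the form needed.

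## Review of the Out-of-Kilter Method

The network G may have parallel arcs but has no loops. Arc e = (i, j) has finite bounds $\ell_e\le c_e$, cost $d_e$ and flow $f_e$. The flow is conserved at every node but may violate the bounds. Given node numbers π, the *modified cost* and the *kilter interval* of e are

$$\bar d_e=\pi(i)+d_e-\pi(j),\qquad K_e=\begin{cases}\{\ell_e\}&\text{if }\bar d_e>0,\\ [\ell_e,c_e]&\text{if }\bar d_e=0,\\ \{c_e\}&\text{if }\bar d_e<0.\end{cases}$$

The arc is *in kilter* if $f_e\in K_e$. If all arcs are in kilter, f is optimal.

The forward direction of e is *admissible* if $f_e<\max K_e$, and its *room* is then $\max K_e-f_e$. The backward direction is admissible if $f_e>\min K_e$, with room $f_e-\min K_e$. An arc may be reversed without changing the problem, by replacing $(\ell,c,d,f)$ with $(-c,-\ell,-d,-f)$.

A phase selects an out-of-kilter arc. Orient it so that its forward direction is admissible, and call it (t, s). Let S be the current set of nodes reachable from s along admissible directions. The following steps are repeated until (t, s) is in kilter.

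a) If t ∈ S, choose a simple admissible s-t path. Augment around the cycle that it forms with (t, s), by the least room on that cycle.

b) If t ∉ S, raise all node numbers outside S by the least amount that enlarges S or brings (t, s) into kilter. If no amount does so, stop: the problem is infeasible.

Neither step takes an arc out of kilter. A *tie* occurs when step a) has more than one path to choose from.

When studying a phase, we replace the costs by their modified costs at its start and measure node numbers from their starting values. Thus π = 0 initially, and π(s) = 0 throughout.

Define the *delay* of a direction to be 0 if it is admissible. An inadmissible forward direction has delay $\bar d_e$ if $f_e<c_e$, and ∞ otherwise. An inadmissible backward direction has delay $-\bar d_e$ if $f_e>\ell_e$, and ∞ otherwise. The delay is the amount by which the head must be raised, after the tail enters S, before the direction becomes admissible.

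Consequently, as observed in [11], the steps b) that precede an augmentation carry out Dijkstra's algorithm with the delays as lengths. If σ(u) is the resulting distance from s to u, with the selected arc excluded, then nodes enter S in order of σ, and π(u) rises by min{σ(u), σ(t)}.

## Review of M-Path

M-Path [4] applies to a network with zero lower bounds and non-negative costs. It starts with zero flow and zero node numbers and repeats these steps.

1) In the augmentation (residual) network, compute distances σ from s with respect to the modified costs. We use the version in which Dijkstra's algorithm stops at t.

2) Raise each π(u) by min{σ(u), σ(t)}.

3) Send as much flow as possible along a simple s-t path of modified cost zero.

All modified costs in the augmentation network remain non-negative. The paths available in step 3) are exactly the shortest augmenting paths, and the flow always has minimum cost for its value.

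## Comparison of Out-of-Kilter to M-Path from a General Start

Suppose that, at the start of a phase, every out-of-kilter arc meets s or t. Set the selected arc aside. Call a remaining arc *outer* if it meets s or t, and *inner* otherwise. Reverse outer arcs as necessary so that none enters s or leaves t.

Write $x^+=\max\{x,0\}$. From the starting flow $f^0$, form a network $\hat G$ with zero lower bounds as follows.

a) Replace each inner arc by a forward arc of capacity $c-f^0$ and cost d, and a backward arc of capacity $f^0-\ell$ and cost −d.

b) Replace each outer arc by two parallel arcs. The first has capacity $(\ell-f^0)^+$ and cost 0. The second has capacity $(c-\max\{f^0,\ell\})^+$ and cost $d^+$.

Delete arcs of capacity zero. All remaining costs are non-negative, because the inner arcs are in kilter. A flow in $\hat G$ represents a change to $f^0$. In an augmentation network of $\hat G$, parallel arcs of equal cost that come from the same arc of G are regarded as one arc.

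*Example.* An outer arc with ℓ = 4, c = 9, $f^0=1$ and d = 6 gives three free units followed by five units at cost 6. If d = −6, it gives eight free units.

**Theorem 1.** *Suppose every out-of-kilter arc meets s or t when the phase for (t, s) begins. Then the phase is equivalent to M-Path on $\hat G$ in the following sense. Suppose both methods have made the same first k − 1 augmentations, and the phase has a k-th. Let $\operatorname{dist}_k(u)$ be the distance from s to u in the current augmentation network of $\hat G$. Then:*

1) *Until t is reached, both methods label nodes in the same order, apart from the order among nodes with equal σ. They give every node u the same number,*
$$\pi^k(u)=\min\{\operatorname{dist}_k(u),\operatorname{dist}_k(t)\}.$$

2) *The same paths are available to both for the k-th augmentation, namely the shortest augmenting paths of $\hat G$.*

3) *Both send the same amount along any such path, except that the room of (t, s) may cut short the last augmentation of the phase.*

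**Proof.** Consider a direction that neither enters s nor leaves t. We claim that, throughout the phase, its delay equals the least modified cost of a corresponding arc in the augmentation network of $\hat G$, or ∞ if there is no such arc. We also claim that, if it is admissible, its room equals the residual capacity of that arc.

For an inner arc both claims are immediate, since the arc stays in kilter.

For an outer arc (u, v), only the forward direction is in question. Its flow never decreases, since a simple s-t path cannot use it backward. Put τ = π(v) − π(u). In step b) we have s ∈ S and t ∉ S, so τ never decreases. It increases only while the arc is inadmissible. There are three cases for the current flow f.

- If f < ℓ, the arc has been admissible since the phase began. Hence τ = 0, and the delay and the least modified cost in $\hat G$ are both zero. The room is ℓ − f if d > 0 and c − f otherwise, as in $\hat G$.
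- If ℓ ≤ f < c, the flow has been below c since the phase began, so the arc has been admissible whenever τ ≥ d. Hence $0\le\tau\le d^+$. The delay is $(d-\tau)^+=d^+-\tau$, which is the modified cost of the second parallel arc. When this is zero, the room is c − f.
- If f ≥ c, the delay is infinite and $\hat G$ has no residual capacity in this direction.

This proves the claims. All lengths in both Dijkstra computations are non-negative, so directions that enter s or leave t have no effect on min{σ(u), σ(t)}. They also lie on no simple s-t path. Induction on k now gives everything except the formula in 1).

In M-Path, $\sigma(u)=\operatorname{dist}_k(u)-\pi^{k-1}(u)$. Therefore

$$\pi^k(u)=\min\{\operatorname{dist}_k(u),\ \pi^{k-1}(u)+\operatorname{dist}_k(t)-\pi^{k-1}(t)\}.\tag{1}$$

For k = 1 this is the required formula.

For k > 1, let P be the previous augmenting path. Take a shortest path to u before that augmentation, if there is one, and let p be its last node on P. After the augmentation we can reach u by going to t, following P backward to p, and then following the rest of the old path. Thus

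$$\operatorname{dist}_k(u)\le \operatorname{dist}_k(t)-\operatorname{dist}_{k-1}(t)+\operatorname{dist}_{k-1}(u).$$

Substitute the formula for $\pi^{k-1}$ in (1) and apply this inequality to obtain the formula for $\pi^k$. ∎

Zadeh's setting is a case in which (t, s) is the only out-of-kilter arc. Theorem 1 also covers the first phase of the bad example in his Figure 5: the wrong paths taken there are shortest paths of $\hat G$.

If every two out-of-kilter arcs share a node at the start of a run, Theorem 1 applies to every phase, in any order of selection.

### Predicting a Phase

We regard an augmentation of several units as sending them one at a time.

**Definition.** An instance of the *prediction problem* consists of a network, a starting circulation and node numbers, a selected arc, another arc e, and numbers V and X. All data are integers written in binary. It is promised that the phase has no ties and sends at least V units. The question is whether $f_e\ge X$ when exactly V units have been sent.

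**Corollary.** *If every out-of-kilter arc shares a node with the selected arc, the prediction problem can be solved in polynomial time.*

**Proof.** Let g be the change in flow on the unselected arcs of G after V units. By Theorem 1, g minimizes the separable convex cost defined by $\hat G$ among s-t flows of value V. We show that it is the unique minimizer with least $\sum_e|g_e|$. It can then be found by solving two linear programs.

Call a simple oriented cycle of G *free* if a small positive amount can be sent around it in $\hat G$ without changing the cost. Every direction on a free cycle has modified cost zero.

Suppose Z is free just after a whole or partial augmentation along P. If Z traversed an arc e′ of P against P, it would contain a subpath from the part of P before e′ to the part after e′, avoiding e′ and with no interior node on P. This subpath was unaffected by the augmentation. It would give a second shortest path, and hence a tie. So Z does not oppose P, and it follows that Z was also free before the augmentation. Working backward, Z opposes none of the augmenting paths.

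Now let g′ be another minimizer. Decompose g′ − g into cycles that agree with it in sign on every arc. The directional derivative of the cost at g is non-negative along each cycle and zero along their sum, so all the cycles are free. Thus $g_e$ and $g'_e-g_e$ never have opposite signs, and

$$\sum_e|g'_e|=\sum_e|g_e|+\sum_e|g'_e-g_e|>\sum_e|g_e|.\qquad∎$$

## Bad Examples with Two Disjoint Out-of-Kilter Arcs

The proof of Theorem 1 uses the fact that the difference of node numbers across an outer arc never decreases. On an inner negative arc, the head can be in S while the tail is raised. The cost that Out-of-Kilter implicitly assigns to that arc then depends on the history of the phase. We now show that this dependence can be used to compute.

**Theorem 2.** *The prediction problem is PSPACE-complete. It remains so with zero starting flows and node numbers, and exactly two out-of-kilter arcs, in each of the following settings.*

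1) *The network is acyclic, has zero lower bounds, and has exactly one negative cost. A return arc (t, s) with cost 0 and $\ell_{ts}=c_{ts}=V$ is added and is selected first.*

2) *All lower bounds are zero, exactly two arcs have negative cost, and either of these is selected first.*

3) *All costs are non-negative, all lower bounds are zero except on two arcs, and either of these is selected first.*

*In setting 1), it is also PSPACE-complete to decide whether the first feasible flow found is optimal.*

With no negative cost, the answer to the last question is always yes. Our instances have no ties in the phase concerned, so the hardness holds for every rule of choosing paths.

The construction has three parts. We first build small networks that act as exponentially long lists of unit arcs. We then join four lists by one out-of-kilter arc, and show that the flow on this arc acts as a counter. Finally we program the counter.

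## How a Small Network Stores a Long List

Let $0<\lambda_1<\dots<\lambda_R$. A *list* with these entries is an acyclic network with a source, a sink, zero lower bounds, integer capacities and non-negative costs, such that:

- its maximum flow has value R;
- for every real y in [0, R], it has a unique minimum cost flow F(y) of value y;
- the cost of F(y) has slope $\lambda_q$ on [q − 1, q].

**Lemma 1.** *Let $R=2^p$ with p ≥ 1, and let ε(q), 0 ≤ q < R, be integers with |ε(q)| ≤ E. Suppose there are κ binary digit positions such that, whenever those digits of q are fixed, ε is an affine function of the other digits. If M > 2pE is an integer, there is a list with entries*

$$\lambda_{q+1}=(q+1)M+\varepsilon(q).$$

*It has $O(2^\kappa p)$ arcs and half-integer costs, and it can be constructed in polynomial time from M and the $2^\kappa$ affine functions.*

**Proof.** We use the doubling construction of [3]. Let $\mu_0,\mu_1,\dots$ be positive weights, each larger than the sum of its predecessors. We build networks $N_k$ with unique minimum cost flows whose successive slopes are the $2^k$ subset sums of $\mu_0,\dots,\mu_{k-1}$.

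The network $N_0$ is one arc of capacity 1 and cost 0. Given $N_k$ with source u and sink v, put

$$\rho=2^k,\qquad \Lambda=\mu_0+\dots+\mu_{k-1},\qquad \gamma=(\mu_k+\Lambda)/2>\Lambda.$$

Add a new source u′ and a new sink v′. Add arcs (u′, u) and (v, v′) of cost 0, and arcs (u′, v) and (u, v′) of cost γ, all of capacity ρ.

Consider a flow of value y that sends z through $N_k$, and $z_1,z_2$ on the two new arcs of cost 0. Then $z\le z_1,z_2\le\rho$ and $y=z_1+z_2-z$. If Φ is the minimum cost function of $N_k$, the least cost of such a flow is Φ(z) + γ(y − z). This strictly decreases with z. The optimum therefore has z = min{y, 2ρ − y}, which forces $z_1=z_2=\min\{y,\rho\}$, so the optimum is unique.

For y < ρ the slopes are the old slopes λ. For y > ρ they are the numbers $2\gamma-\lambda=\mu_k+(\Lambda-\lambda)$, which are the subset sums containing $\mu_k$. This completes the induction.

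Now fix the κ designated digits. The corresponding entries are a positive constant plus the subset sums of weights $2^kM+\varepsilon_k$, where k ranges over the other positions and $|\varepsilon_k|\le2E$. Each weight exceeds the sum of its predecessors by at least M − 2pE > 0. Use the network above, with one arc in series to supply the constant.

Place the $2^\kappa$ resulting networks in parallel. Their slopes are all distinct, so there is a unique cheapest division of any flow value among them. ∎

The *tension* of a list is the node number of its sink minus that of its source. A list carrying q units is *open* if its tension is $\lambda_{q+1}$, and *closed* otherwise.

**Lemma 2.** *Suppose a list meets the rest of a network only at its source and sink, has all its arcs in kilter, and carries an integer number q < R of units. Then its tension is at most $\lambda_{q+1}$. It contains an admissible path from source to sink exactly when it is open. In that case it contains only one simple such path, and the least room on that path is 1.*

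**Proof.** An in-kilter flow has minimum cost for its value, so the flow is F(q). It is integral by uniqueness. All residual directions have non-negative modified cost, and the admissible ones are those with modified cost zero. A shortest augmenting path costs $\lambda_{q+1}$, so its modified cost is $\lambda_{q+1}$ minus the tension. This proves the first two assertions.

Sending an amount η along a simple admissible path, up to its least room, keeps all arcs in kilter and so produces F(q + η). This determines the path. Its least room is a positive integer. That room cannot exceed 1, because at q + 1 either the slope changes or the list is full. ∎

## How Out-of-Kilter Uses a Bridge

Take four nodes s, a, b, t and four lists, each of length R.

| List | Source | Sink | Entries |
|---|---|---|---|
| A | s | b | $A_j=jM+\delta_j$ |
| B | b | t | $B_i=iM+\beta_i$ |
| C | s | a | $C_i=(i+\tfrac12)M$ |
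| D | a | t | $D_j=jM+\delta_j$ |

Assume $|\beta_i|,|\delta_j|\le E$ and M ≥ 100E > 0. Set $\beta_0=\delta_0=B_0=D_0=0$, and write

$$\theta(i)=\beta_{i+1}-\beta_i,\qquad h(j)=\delta_{j+1}-\delta_j.$$

Assume that h(j) ≠ θ(i) for all i and j.

Add the *bridge* (b, a), with lower bound 0, positive integer capacity c, and cost −W, where W = 4RM. Add the return arc (t, s), with cost 0 and both bounds equal to a positive integer V ≤ R − 3. Start from zero and select (t, s).

The arcs of the lists are in kilter and remain so, and no list is ever filled. By Lemma 2, $\pi(b)\le A_R<W$. Also π(a) ≥ 0. The modified cost of the bridge therefore stays negative. Thus the bridge is admissible forward until it is full, and it is never admissible backward.

**Lemma 3.** *The phase has no ties, and every augmentation sends one unit. Until V units have been sent, the augmentations occur in rounds i = 0, 1, …. Let $x_i$ be the flow on the bridge before round i. If*

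$$x_i<c\quad\text{and}\quad h(i+x_i)<\theta(i),\tag{2}$$

*then round i uses the routes sbat, sbt, sat, in that order, and $x_{i+1}=x_i+1$. Otherwise it uses sbt and then sat, and $x_{i+1}=x_i$. In particular, $2i+x_i$ units are sent before round i.*

**Proof.** Use T = π(t) as a clock. By Lemma 2, while t ∉ S:

- b ∈ S exactly when A is open;
- a ∈ S exactly when C is open, or when A is open and the bridge is not full.

Node t is reached when b is reached and B is open, or when a is reached and D is open.

As T increases with b ∉ S, the tension of A increases and that of B is constant. With b ∈ S it is the other way round. The same holds for a with the lists C and D. An augmentation closes the lists that it uses.

Put $j=i+x_i$. We prove by induction that round i begins in the following state:

> B and C carry i units, and A and D carry j units. The tensions of B and D are $B_i$ and $D_j$. Both A and C are closed.

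This holds for i = 0. Measure time within the round by T/M − (i + j). Every value of T below involves at most four list entries, so every time shown is accurate to within 0.04.

At first A is due to open at $T=A_{j+1}+B_i$, which is time 1, and C at $T=C_{i+1}+D_j$, which is time 1.5. So A opens first.

Suppose the bridge is not full. Then both b and a enter S. The tension of C stops increasing, and the tensions of B and D increase together. To open, B needs an increase of M + θ(i), and D needs M + h(j).

*Case 1: θ(i) < h(j).* The rules above give these events.

| Event | T | Time |
|---|---|---|
| B opens; augment along sbt | $A_{j+1}+B_{i+1}$ | 2 |
| C opens | $C_{i+1}+D_j+B_{i+1}-B_i$ | 2.5 |
| D opens; augment along sat | $C_{i+1}+D_{j+1}$ | 2.5 |

The last two events occur in the order shown because θ(i) < h(j). After the first augmentation, A is not due to open until $T=A_{j+2}+B_{i+1}$, which is time 3. The round therefore ends in the required state, with indices (i + 1, j + 1).

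*Case 2: h(j) < θ(i).* The events are now these.

| Event | T | Time |
|---|---|---|
| D opens; augment along sbat | $A_{j+1}+B_i+D_{j+1}-D_j$ | 2 |
| C opens | $C_{i+1}+D_{j+1}$ | 2.5 |
| A opens | $A_{j+2}+B_i+D_{j+1}-D_j$ | 3 |
| B opens; augment along sbt | $A_{j+2}+B_{i+1}$ | 3 |
| D opens; augment along sat | $C_{i+1}+D_{j+2}$ | 3.5 |

The two events at time 3 occur in the order shown because h(j) < θ(i). After them, A is not due to open until $T=A_{j+3}+B_{i+1}$, which is time 4. The round ends in the required state, with indices (i + 1, j + 2).

*Case 3: the bridge is full.* The two sides are independent. The lists A, C, B, D open at times 1, 1.5, 2, 2.5, and A is next due at time 3. The routes are sbt and then sat, and the new indices are (i + 1, j + 1).

At each of these augmentations only one route is available. Along sbt, D is closed. Along sat, A is closed. Along sbat, both B and C are closed. By Lemma 2 the path within each list is unique, and the amount sent is 1. ∎

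## How a Counter Evaluates a Quantified Formula

Deciding the truth of a quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete [9]. By negation, the same holds for disjunctive normal form.

We may also require that no assignment satisfy two terms. To arrange this, add innermost existential variables, and require in each term that they spell out the number of that term. Fix such a formula,

$$Q_nz_n\cdots Q_1z_1\ \varphi(z),\qquad n\ge1.$$

Identify an assignment with an integer z whose least significant digit is $z_1$.

A *counter program* has the following form, where each *instruction* $\Gamma_r$ is a conjunction of literals in the binary digits of z, w and y.

```
y := 0
for z = 0, ..., 2^n − 1:
    for r = 0, ..., 2^κ − 1:
        for w = 0, ..., 4^n − 1:
            if Γ_r(z, w, y) then y := y + 1
```

**Lemma 4.** *In polynomial time one can construct the instructions of a counter program, using only the lowest 2n digits of y, and an integer U ≥ 0, such that the final value of y is $4^n(U+1)$ if the formula is true and $4^nU$ if it is false.*

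**Proof.** Number the digits of w and y from 0. For 0 ≤ l < 2n, one instruction can perform either of two operations.

- *Add $2^l$.* Require all digits of w in positions l and above to be zero.
- *Round a multiple of $2^l$ up to a multiple of $2^{l+1}$.* Require digit l of y to be one. This causes either 0 or $2^l$ increments.

Applying the second operation for l = 0, …, 2k − 1 rounds any y up to a multiple of $4^k$. Every operation can be made conditional on a conjunction of literals in z. Polynomially many instructions therefore suffice to do the following for each z.

1) For each term of φ, add 1 if z satisfies that term.

2) For k = 1, …, n, provided $z_1=\dots=z_k=1$:

   a) if $Q_k$ is universal, add $4^n-4^{k-1}=\sum_{l=2k-2}^{2n-1}2^l$;

   b) round y up to a multiple of $4^k$.

Pad the number of instructions to a power of two with contradictory conjunctions.

Put $U_0=0$. Put $U_k=2U_{k-1}+1$ if $Q_k$ is universal, and $U_k=2U_{k-1}$ otherwise.

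A *block of level k* is the work done for the $2^k$ consecutive assignments with given $z_{k+1},\dots,z_n$, up to and including iteration k of step 2) for the last of them. A block of level 0 is one execution of step 1). Let χ ∈ {0, 1} be the truth value of $Q_kz_k\cdots Q_1z_1\,\varphi$ for the given outer variables. We claim that a block of level k, started with y a multiple of $4^k$, adds exactly $4^nU_k+4^k\chi$ to y.

For k = 0 this holds because at most one term is satisfied.

A block of level k ≥ 1 consists of two blocks of level k − 1, followed by iteration k of step 2). By induction both start at multiples of $4^{k-1}$. If their truth values are $\chi_0$ and $\chi_1$, the total added before the rounding is

$$4^nU_k+4^{k-1}(\chi_0+\chi_1)\qquad\text{if }Q_k\text{ is existential},$$

$$4^nU_k+4^{k-1}(\chi_0+\chi_1-1)\qquad\text{if }Q_k\text{ is universal}.$$

Both the starting value and $4^nU_k$ are multiples of $4^k$. Rounding up therefore turns the last summand into $4^k(\chi_0\vee\chi_1)$ in the first case and $4^k(\chi_0\wedge\chi_1)$ in the second. This proves the claim. Take $U=U_n$. ∎

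## Details of the Reduction

**Proof of Theorem 2.** The counter program makes $2^m$ tests, where m = 3n + κ. The binary digits of the test number q are those of z, r and w, written one after another. Let $y_q$ be the value of the counter after q tests, so that $y_q\le 2^m$. Put

$$L=2^{m+2},\qquad I=2^mL,\qquad X=2\cdot4^n(U+1),\qquad V=2I+X,\qquad R=4I.$$

Since $4^nU\le2^m$ and $4^n\le2^m$, we have X ≤ L, and hence V ≤ R − 3. Let H be 2 plus twice the largest number of literals in an instruction.

*The lists.* Define ψ(j) for 0 ≤ j < R as follows. If j is odd, put ψ(j) = 0. If j is even, write j = qL + 2y with 0 ≤ 2y < L, read (z, r, w) from q modulo $2^m$, and put

$$\psi(j)=2\cdot\big(\text{number of false literals in }\Gamma_r(z,w,y)\big)-H.$$

Take $\delta_{j+1}=\psi(j)$. Then:

- for even j, we have h(j) = ψ(j) and −H ≤ h(j) ≤ −2, with h(j) = −H exactly when $\Gamma_r(z,w,y)$ is true;
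- for odd j, we have h(j) = −ψ(j − 1) ≥ 2.

Take

$$\beta_{i+1}=-(H+1)\big(\lfloor i/2\rfloor+1\big)+2\big(\lfloor i/L\rfloor+1\big).$$

This gives

$$\theta(i)=\begin{cases}1-H&\text{if }L\text{ divides }i,\\ -1-H&\text{for other even }i,\\ 0&\text{for odd }i.\end{cases}$$

Every h(j) is even and non-zero, and every θ(i) is odd or zero. So they are never equal.

The number $\beta_{i+1}$ is affine in the digits of i. Once the parity of j and the κ digits representing r are fixed, $\delta_{j+1}$ is affine in the other digits of j. Put E = (H + 1)R and $M=100E\log_2R$. Lemma 1 constructs A, B and D in polynomial time. For C, use ε = 0 and add an arc of cost M/2 in series. Give the bridge capacity c = X. Doubling all costs makes the data integral and does not change the augmentations.

*The simulation.* We claim that

$$x_{qL}=2y_q\qquad(0\le q\le2^m).\tag{3}$$

This is true for q = 0. Suppose it holds for some $q<2^m$, and apply Lemma 3.

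In round i = qL we have $i+x_i=qL+2y_q$. Thus $h(i+x_i)<\theta(i)$ exactly when test q of the counter program succeeds. If it succeeds, then $x_i+2=2y_{q+1}\le X$, so the bridge has room for two more units.

In an odd round, $h(i+x_i)<\theta(i)$ exactly when $x_i$ is odd. In an even round not divisible by L, the inequality fails. A successful test therefore adds one unit to the bridge in round qL and one in round qL + 1. No other unit is added before round (q + 1)L, and an unsuccessful test adds none. This proves (3). All these rounds take place, since together they send $2I+x_I\le V$ units.

*Setting 1).* If the formula is true, then $x_I=X$ and $2I+x_I=V$. The phase ends with the bridge full. Every arc is then in kilter, so the flow is optimal.

If the formula is false, then $x_I=X-2\cdot4^n$, and $2\cdot4^n$ units remain to be sent. By Lemma 3, no two consecutive augmentations use the bridge. The phase therefore ends with less than X on the bridge.

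In this case the flow is not optimal. Cross the bridge, take a shortest augmenting path through D, and return from t to b against a path carrying flow in B. This residual cycle costs at most $-W+D_R<0$.

The flow first becomes feasible when V units have been sent. Thus both questions in setting 1) are PSPACE-hard, with e the bridge.

*Settings 2) and 3).* Add a copy of B from t to b and a copy of C from a to s. Give (t, s) and (b, a) identical data:

- in setting 2), lower bound 0, capacity V and cost −W;
- in setting 3), both bounds V and cost 0.

Since A and D are identical lists, exchanging s with a and t with b extends to an automorphism of the network. It exchanges the two out-of-kilter arcs. We may therefore assume that (t, s) is selected, and we let e be the other arc.

While the new lists carry no flow, none of their arcs is admissible backward. One can be entered only from t, and the other can be left only at s. Hence they lie on no simple admissible s-t path and never receive flow. While t ∉ S, they do not affect whether a or b is reached.

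In both settings the bridge is admissible forward until it is full, and never backward. The arc (t, s) stays out of kilter until it carries V units. In setting 2) this follows from $\pi(t)\le A_R+B_R<W$. These are the only properties of the two arcs used in Lemma 3, so that lemma holds with c = V, and (3) follows as before. After V units the bridge carries X if the formula is true, and less than X if it is false.

*Membership in PSPACE.* It suffices to show that the numbers in any phase have polynomial length, since the phase can then be simulated. All numbers remain integers. Each flow stays between $\min\{f^0_e,\ell_e\}$ and $\max\{f^0_e,c_e\}$, and 0 ≤ π(u) ≤ π(t) for every node u.

Consider an arc on an augmenting path P, oriented along P. It has $f_e<c_e$. Neither step of the method can create the condition "$f_e<c_e$ and $\bar d_e<0$". While this condition holds, the arc is admissible, so $\bar d_e$ does not decrease. Hence $\bar d_e\ge-|d_e|$ on P, and at each augmentation

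$$\pi(t)=\sum_{e\in P}(d_e-\bar d_e)\le2\sum_e|d_e|.$$

Only one further Dijkstra computation can follow the last augmentation. The simulation therefore takes polynomial space, and the optimality of its final flow can be tested in polynomial time. ∎

Theorems 1 and 2 together classify the prediction problem by the way the out-of-kilter arcs meet. Fix any family of permitted patterns for these arcs that is closed under deleting arcs. If no permitted pattern contains two disjoint arcs, the problem can be solved in polynomial time. Otherwise it is PSPACE-complete.
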